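# Appell matrix methods for evolutionary PDEs: a convergent basis and two stability barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli matrix method of Luo, Gu, Carpentieri and Guo owes its block structure to an integration matrix consisting of one row and one subdiagonal. Up to scaling, the polynomial bases with this property are the Appell sequences. We ask whether any of them makes the method stable on stiff problems. For heat, wave and telegraph equations with fixed nonnegative damping and a symmetric positive definite spatial matrix, we construct one that does so for every degree $N$. For polynomial sources of degree below $s<N$, its error is at most $CN^{-s/2}$ times the norm of the $s$th time derivative of the initial state, with $C$ independent of $N$, $s$ and the spatial matrix. It resolves frequencies of order $\sqrt N$, which is optimal among Appell expansions free of cancellation. In contrast, no Appell sequence is A-stable for infinitely many $N$. For $0<\alpha<\pi/2$, the $A(\alpha)$-stable degrees miss intervals $[X,X^{1+\alpha/700}]$ with $X$ arbitrarily large, and this is sharp apart from the exponent.

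**Keywords.** evolutionary PDEs; Bernoulli polynomials; Appell polynomials; operational matrix; A-stability; sections of power series.

**MSC codes.** 65M70, 65M12, 65L20, 30C15

## 1. Introduction

We study the time discretization of the evolutionary PDE

$$\beta_1u_{tt}+\beta_2u_t+\mathcal Lu=f,\qquad 0<t\le1,\tag{1.1}$$

with initial values and Dirichlet boundary conditions. For $\mathcal L=-\Delta$, it includes the heat equation ($\beta_1=0$), the wave equation ($\beta_2=0$) and the telegraph equation. A discretization in space replaces $\mathcal L$ by a matrix $Q$.

Operational matrix methods expand the solution in a fixed polynomial sequence and represent integration by a matrix $P$. Bernoulli polynomials are a common choice [2, 3]. Luo, Gu, Carpentieri and Guo [1] combined them with barycentric rational interpolation in space. Their matrix $P$ vanishes outside its first row and first subdiagonal, and their elimination formula and preconditioners are built on this pattern. They bound the temporal truncation error by $O((2\pi)^{-N})$, assuming a common bound on all time derivatives.

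That estimate does not give convergence for general initial data. On the lowest mode of the heat equation in the unit square, the Bernoulli approximation at $t=1$ tends to the initial value (Example 1). One may therefore ask whether the fault lies with the Bernoulli polynomials or with the pattern of $P$. *Is there a polynomial sequence with the same pattern that makes the method stable as $N\to\infty$?*

Two lines of earlier work bear on this question. First, Nørsett's C-polynomials [4] describe the stability functions that arise here. If the basis may change with $N$, one obtains the diagonal Padé approximants, which are A-stable [5]. A fixed basis forces all the denominators to be partial sums of one power series. A classical example is the reciprocal Taylor polynomial of $e^x$, which converges uniformly to $e^{-x}$ on $[0,\infty)$ [6]. Second, by results of Carlson and Rosenbloom [7, 8], a power series all of whose partial sums omit a fixed sector is entire of order zero; see also [9, 10]. Here we must handle subsequences of degrees, since [1] already restricts its preconditioners to even $N$.

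The answer depends on the region of the spectral plane in which stability is required.

- **(a1)** On any fixed neighborhood of bounded width of the negative and imaginary axes, an explicit basis is stable for every $N$ and spectrally convergent (Theorem 3.4). Its resolution $\sqrt N$ is optimal among Appell expansions without cancellation (Theorem 3.6).
- **(a2)** On the left half-plane, every basis with this pattern has stability constants tending to infinity (Theorem 4.2).
- **(a3)** On a proper sector, infinitely many degrees can be stable, but they must have gaps of power size. This is sharp apart from the exponent (Theorems 4.5 and 4.7).

The results concern the time discretization. Statement (a1) covers symmetric positive definite $Q$. We do not verify its hypothesis for the nonsymmetric barycentric matrices of [1].

Section 2 collects preliminaries, and Section 3 defines the method and proves (a1). Section 4 proves (a2) and (a3). Examples and conclusions follow in Sections 5 and 6.

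## 2. Preliminaries

Let $a(z)=\sum_{n\ge0}a_nz^n$ be a real formal power series with $a_0=1$. Its *Appell sequence* is defined by

$$a(z)e^{tz}=\sum_{n\ge0}p_n(t)z^n.$$

Thus $p_0=1$, $p_n'=p_{n-1}$ and $p_n(0)=a_n$. The choice $a(z)=z/(e^z-1)$ gives $p_n=B_n/n!$. With $Jv(t)=\int_0^tv$, we have

$$Jp_n=p_{n+1}-a_{n+1}p_0.\tag{2.1}$$

Conversely, suppose that $\deg q_n=n$ and $Jq_n\in\operatorname{span}\{q_0,q_{n+1}\}$ for every $n$. Differentiation shows that $q_{n+1}'$ is a nonzero multiple of $q_n$. Hence the pattern of $P$ characterizes Appell sequences up to scaling.

We write $[g]_N$ for the partial sum, or *section*, of $g$ through the term $z^N$. Vector and matrix norms are Euclidean, $\|p\|_\infty=\max_{[0,1]}|p|$, and $\deg0=-\infty$. The numerical range of $A$ is $\mathcal W(A)$. We use the following known results.

**Proposition 2.1** ([11]). *If $\psi$ is analytic near $\mathcal W(A)$, then $\|\psi(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|\psi|$.*

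**Proposition 2.2** (Hermite–Biehler and Newton; see [12]). *Let $\sum_{n=0}^Ng_nz^n$ be real, of degree $N$, with $g_0>0$ and all zeros in $\operatorname{Re}z<0$. Then all $g_n$ are positive. With $e_k=g_{2k}$ and $m=\lfloor N/2\rfloor$, the polynomial $\sum_{k\le m}e_kw^k$ has only negative zeros, and*

$$e_k^2\ge\Big(1+\frac1k\Big)\Big(1+\frac1{m-k}\Big)e_{k-1}e_{k+1},\qquad0<k<m.$$

**Proposition 2.3** ([5]). *Write the $(L,L)$ Padé approximant of $e^z$ as $\Pi_L(z)/\Pi_L(-z)$, with $\Pi_L(0)=1$. On $\operatorname{Re}z\le0$, its denominator does not vanish and its modulus is at most $1$.*

**Proposition 2.4** ([13]). *If $Z\subset\mathbb C$ is compact and connected with positive logarithmic capacity, and $\deg p\le n$, then*

$$\max_Z|p'|\le\frac{en^2}{2\operatorname{cap}Z}\max_Z|p|.$$

**Proposition 2.5** ([14, Theorem 4]). *Let $X$ be a path-connected space with a Borel probability measure. Let $V$ be a space of bounded continuous real functions of mean zero, of dimension $n\ge1$. Suppose that $\sup v\le\Lambda|\inf v|$ for all $v\in V$. For every integer $k>(n-1)(\Lambda+1)$, there are $x_1,\dots,x_k\in X$ with $\sum_jv(x_j)=0$ for all $v\in V$.*

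## 3. The Appell matrix method

We first describe the Appell matrix (*Am*) method for an arbitrary basis, and then construct a convergent one.

### 3.1. The *Am* method for ODEs

On polynomials of degree at most $N$, define

$$J_Np_n=Jp_n\quad(n<N),\qquad J_Np_N=0.$$

In the basis $n!\,p_n$, the matrix $P$ of $J_N$ has subdiagonal $1,\frac12,\dots,\frac1N$ and first row $(-n!\,a_{n+1})_{n<N}$ followed by $0$. In the Bernoulli case it is the matrix of [1].

Consider

$$u'=Au+f,\qquad u(0)=u_0,\tag{3.1}$$

where $f$ is a polynomial of degree less than $N$. The *Am* method seeks $u_N=\sum_{n\le N}p_n(t)U_n$ such that

$$u_N-AJ_Nu_N=u_0+Jf.\tag{3.2}$$

For $A=-Q$, the coefficient matrix is $I\otimes I+P\otimes Q$, as in [1, (3.16)]. Put

$$D_N=[a]_N,\qquad E_N(t,z)=\frac{\sum_{n\le N}p_n(t)z^n}{D_N(z)},\qquad R_N(z)=E_N(1,z).$$

Since $E_N(t,z)-e^{tz}=O(z^{N+1})$, the function

$$\psi_s(t,z)=z^{-s}\big(E_N(t,z)-e^{tz}\big),\qquad0\le s\le N,$$

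is analytic wherever $D_N\ne0$. The first assertion below is the elimination argument of [1, Theorem 3.4].

**Lemma 3.1.** *Equation (3.2) is uniquely solvable if and only if $D_N(A)$ is nonsingular. In that case, for every integer $0\le s\le N$ with $\deg f<s$,*

$$u_N(t)-u(t)=\psi_s(t,A)\,u^{(s)}(0).\tag{3.3}$$

*Proof.* For $f=0$, (2.1) turns (3.2) into $U_n=AU_{n-1}$ for $1\le n\le N$, together with $D_N(A)U_0=u_0$. This proves the first assertion and gives $u_N=E_N(t,A)u_0$.

For general $f$ and nonsingular $A$, the polynomial $w=-\sum_{j\ge0}A^{-j-1}f^{(j)}$ solves the differential equation. Its degree is less than $s$, so $J_Nw=Jw$. Therefore

$$u_N-u=\big(E_N(t,A)-e^{tA}\big)(u_0-w(0)),\qquad u^{(s)}(0)=A^s(u_0-w(0)).$$

This is (3.3). Singular $A$ follows by continuity. ∎

### 3.2. A convergent *Am* method

Let $\mathcal T_\omega$ be the set of points at distance at most $\omega$ from $\mathcal T_0=(-\infty,0]\cup i\mathbb R$. For $\varepsilon>0$, choose

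$$a_n=\frac{3(-1)^n+2\cos(n\pi/2)}5\,c_n\varepsilon^n,\qquad c_n=\frac1{\Gamma(1+n/2)}.\tag{3.4}$$

The first factor repeats the values $1,-\frac35,\frac15,-\frac35$. The series $a$ is a combination of three rotated Mittag-Leffler functions of order two; sections of a single such function are studied in [15]. The combination is chosen to prevent cancellation on all three rays of $\mathcal T_0$.

For $r>0$, write $m_n=c_nr^n$, $M_N(r)=\sum_{n\le N}m_n$ and $\rho_n=m_n/m_{n-1}$. The ratios $\rho_n$ decrease, by log-convexity of $\Gamma$. Moreover $\rho_n\rho_{n+1}=2r^2/(n+1)$ and $\rho_1^2=4r^2/\pi$. Hence

$$\frac{2r^2}{n+1}\le\rho_n^2\le\frac{2r^2}n,\qquad n\ge1.\tag{3.5}$$

**Lemma 3.2.** *Let $\varepsilon=1$ in (3.4). There is an absolute constant $\delta_0>0$ such that*

$$|D_N(z)|\ge M_N(|z|)/200\qquad(N\ge1,\ z\in\mathcal T_{\delta_0}).$$

*Proof.* We first show that $|D_N|\ge M_N/100$ on $\mathcal T_0$. On the negative axis all terms are positive, so $D_N(-r)\ge M_N/5$. On the imaginary axis,

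$$5D_N(ir)=5X-Y-3i(m_1-m_3+m_5-\cdots),$$

where $X=m_0+m_4+\cdots$, $Y=m_2+m_6+\cdots$, and all indices are at most $N$.

Suppose that $r^2\le N$, and let $k=\lfloor N/2\rfloor$. We have $m_{2j}=r^{2j}/j!$, and Taylor polynomials of $e^{-x}$ of even degree are positive for $x\ge0$. Thus $Y\le X$ for even $k$. For odd $k$,

$$Y\le X+m_{2k}\le(1+r^2/k)X\le4X.$$

In both cases $5|D_N(ir)|\ge X$. By (3.5), $m_n^2\le\sqrt3\,m_{n-1}m_{n+1}$, so $m_n\le m_{n-1}+m_{n+1}$. Also $m_N\le\sqrt2\,m_{N-1}$. The terms of odd index therefore sum to at most $3(X+Y)$, and

$$M_N\le20X\le100|D_N(ir)|.$$

Suppose next that $r^2\ge N$. Then $m_n\ge m_{n-1}$ and $m_n\ge2m_{n-2}$ for all admissible $n\le N$. Let $k$ be the largest odd index at most $N$. The imaginary part gives $5|D_N(ir)|\ge3m_k/2$, so

$$M_k\le4m_k\le\tfrac{40}3|D_N(ir)|.$$

If $N=k+1$, then $m_N/5\le|D_N(ir)|+M_k$. In either case $M_N\le85|D_N(ir)|$. The negative imaginary axis follows by conjugation.

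To leave the axes, put $\nu=\min\{N,2r^2\}$, $h=1+r$ and $\theta=(1+1/(2h))^{-1/2}$. By (3.5),

$$m_n\le\theta m_{n-1}\quad(\nu+h\le n\le N),\qquad m_{n-1}\le\theta m_n\quad(1\le n\le\nu-h-1).$$

A nonnegative sequence with $x_{j+1}\le\theta x_j$ satisfies $\sum_jjx_j\le(1-\theta)^{-1}\sum_jx_j$. Since $(1-\theta)^{-1}\le6h$, we obtain

$$\sum_{n\le N}|n-\nu|m_n\le(h+2+6h)M_N\le9hM_N.$$

For $z=z_0e^{i\phi}$ with $z_0\in\mathcal T_0$ and $|z_0|=r$, it follows that

$$|e^{-i\nu\phi}D_N(z)-D_N(z_0)|\le9|\phi|(1+r)M_N.$$

If $z\in\mathcal T_{\delta_0}$ and $r\ge1/4$, we can take $|\phi|\le\pi\delta_0/(2r)$. The last bound is then at most $M_N/200$ for $\delta_0=10^{-5}$. If $r\le1/4$, then $\sum_{n\ge1}m_n<0.4$, and the claim is immediate. ∎

**Lemma 3.3.** *Let $\varepsilon=1$ in (3.4). For every $L>0$ there is $C_L$ such that $|p_n(t)|\le C_Lc_n$ for all $n$ and all $0\le t\le L$.*

*Proof.* Let $\xi$ have density $\pi^{-1/2}e^{-x^2/4}$ on $x>0$. The duplication formula gives $\mathbb E\xi^n=n!\,c_n$. Hence

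$$n!\,p_n(t)=\tfrac15\mathbb E\big[3(t-\xi)^n+(t+i\xi)^n+(t-i\xi)^n\big],$$

and $n!\,|p_n(t)|\le\mathbb E(L^2+\xi^2)^{n/2}$. The event $\xi\le L$ contributes at most

$$(\sqrt2L)^n\le\frac{\mathbb E\xi^n}{\mathbb P(\xi\ge\sqrt2L)}.$$

On $x\ge L$, substitute $y^2=L^2+x^2$. Then $dx\le\sqrt2\,dy$, so this part contributes at most $\sqrt2\,e^{L^2/4}\mathbb E\xi^n$. ∎

**Theorem 3.4.** *Let $\omega\ge0$, and use (3.4) with $0<\varepsilon\le1/3$ and $\varepsilon\omega\le\delta_0$. There is a constant $C$, depending only on $\varepsilon$ and $\omega$, such that the following hold for every $N\ge1$.*

*(i) For $z\in\mathcal T_\omega$ and $0\le t\le1$,*

$$\sum_{n\le N}\|p_n\|_\infty|z|^n\le C|D_N(z)|,\tag{3.6}$$

$$|E_N(t,z)-e^{tz}|\le C\min\big\{1,(|z|/\sqrt N)^{N+1}\big\}.\tag{3.7}$$

*(ii) If $\mathcal W(A)\subset\mathcal T_\omega$, then (3.2) is uniquely solvable. For every integer $0\le s\le N$ with $\deg f<s$,*

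$$\max_{0\le t\le1}\|u_N(t)-u(t)\|\le CN^{-s/2}\|u^{(s)}(0)\|.\tag{3.8}$$

*(iii) Let $\mathcal W(A)\subset\mathcal T_\omega$ and $f\in C^N[0,1]$. If $f$ is replaced in (3.2) by its Taylor polynomial of degree $N-1$ at $0$, the error is at most*

$$C\Big(N^{-N/2}\|u^{(N)}(0)\|+\max_{[0,1]}\|f^{(N)}\|/N!\Big).$$

*Proof.* Passing from $1$ to $\varepsilon$ replaces $D_N(z)$ by $D_N(\varepsilon z)$ and $p_n(t)$ by $\varepsilon^np_n(t/\varepsilon)$. Lemmas 3.2 and 3.3 therefore give (3.6). As $|e^{tz}|\le e^\omega$ on $\mathcal T_\omega$, they also give (3.7) for $|z|\ge\sqrt N$.

For $|z|\le\sqrt N$, use

$$D_N(z)\big(E_N(t,z)-e^{tz}\big)=\sum_{n>N}\big(e^{tz}a_n-p_n(t)\big)z^n.$$

The right side is bounded by $C\sum_{n>N}m_n$, with $r=\varepsilon|z|$. By (3.5), $\rho_n<1/2$ for $n>N$, and

$$m_{N+1}\le\Big(r\sqrt{2e/(N+1)}\Big)^{N+1}\le(|z|/\sqrt N)^{N+1}.$$

Since $|D_N(z)|\ge1/200$, this proves (3.7).

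It follows that $|\psi_s(t,z)|\le CN^{-s/2}$ on $\mathcal T_\omega$. Lemma 3.1 and Proposition 2.1 prove (ii).

For (iii), the replacement leaves $u^{(N)}(0)$ unchanged. Because $\|e^{tA}\|\le e^{\omega t}$, it changes $u$ by at most $e^\omega\max\|f^{(N)}\|/N!$. Apply (ii) with $s=N$. ∎

Under the common derivative bound assumed in [1], the rate in (iii) is $N^{-N/2}$. Taking $s=0$ in (ii) gives stability for all initial data.

We now return to (1.1). For $u''+\beta u'+Qu=f$ with $u(0)=u_0$ and $u'(0)=u_1$, the scheme of [1] becomes

$$u_N+\beta J_Nu_N+QJ_N^2u_N=u_0+t(\beta u_0+u_1)+J^2f.\tag{3.9}$$

**Corollary 3.5.** *Let $Q$ be symmetric positive definite, and let $s$ be an integer with $0\le s<N$ and $\deg f<s$.*

*(i) For $u'+Qu=f$, the basis (3.4) with $\varepsilon=1/3$ satisfies (3.8) with an absolute constant.*

*(ii) Let $\beta\ge0$, and choose the basis of Theorem 3.4 with $\omega=\beta$. Then (3.9) is uniquely solvable, and*

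$$\max_{[0,1]}\|Q^{1/2}(u_N-u)\|\le CN^{-s/2}\big(\|Q^{1/2}u^{(s)}(0)\|+\|u^{(s+1)}(0)\|\big),$$

*where $C$ is independent of $Q$, $N$ and $s$.*

*Proof.* For (i), take $A=-Q$ and $\omega=0$. For (ii), set

$$v_N=u_1+\beta u_0+Jf-\beta u_N-QJ_Nu_N.$$

Since $\deg Jf<N$, equation (3.9) is equivalent to $u_N=u_0+J_Nv_N$. These two relations together say exactly that $(Q^{1/2}u_N,v_N)$ solves (3.2) with source $(0,f)$ and

$$A=\begin{bmatrix}0&Q^{1/2}\\-Q^{1/2}&-\beta I\end{bmatrix}.\tag{3.10}$$

The numerical range of this matrix lies in the strip $-\beta\le\operatorname{Re}z\le0$. Apply Theorem 3.4. ∎

Inequality (3.6) says that the terms of the expansion are never much larger than the initial value, so there is no large cancellation. The next theorem shows that this property limits the resolution to the order achieved in (3.7).

**Theorem 3.6.** *Take any Appell sequence and any $N\ge1$. Suppose that, for all $y\in[Y/2,Y]$,*

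$$\sum_{n\le N}\|p_n\|_\infty y^n\le\kappa|D_N(iy)|,\qquad|R_N(iy)-e^{iy}|\le\tfrac12.$$

*Then $Y\le20\kappa\sqrt N$.*

*Proof.* Give $n\in\{0,\dots,N\}$ a probability proportional to $\|p_n\|_\infty y^n$. Its mean $\nu(y)$ lies in $[0,N]$, and its variance is $y\nu'(y)$. For any number $\nu$,

$$zR_N'(z)D_N(z)=\sum_{n\le N}(n-\nu)\big(p_n(1)-R_N(z)p_n(0)\big)z^n.$$

Taking $\nu=\nu(y)$ gives $y|R_N'(iy)|\le\frac52\kappa\sqrt{y\nu'(y)}$. By the Cauchy–Schwarz inequality,

$$\int_{Y/2}^Y|R_N'(iy)|\,dy\le\tfrac52\kappa\sqrt{N\log2}\le2.1\,\kappa\sqrt N.$$

Across each interval of length $\pi$, the value of $R_N(iy)$ changes by at least $1$. Thus $Y/(2\pi)-1\le2.1\,\kappa\sqrt N$. The result follows because $\kappa\ge1$. ∎

## 4. Stability barriers for Appell matrix methods

In this section $a$ is arbitrary and may diverge. For $0<\alpha\le\pi/2$, let

$$\Sigma_\alpha=\{z:|\arg(-z)|\le\alpha\}\cup\{0\},\qquad K_N(\alpha)=\sup_{\Sigma_\alpha}|R_N|.$$

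We set $K_N(\alpha)=\infty$ if $D_N$ has a zero in $\Sigma_\alpha$, since (3.2) is then singular for some scalar $A\in\Sigma_\alpha$. The degree $N$ is *$A(\alpha)$-stable* if $K_N(\alpha)=1$. A-stability is the case $\alpha=\pi/2$.

Both barriers start from one observation, which turns a stability bound into a statement about zeros.

**Lemma 4.1.** *For $K\ge1$, put*

$$g(z)=a(-z)\Big(1-\frac{e^{-z}}{2K}\Big),\qquad\ell=\log(2K).$$

*If $K_N(\alpha)\le K$, the $N$th sections of $a(-z)$ and $g(z)$ have no zeros in $-\Sigma_\alpha$. If $a$ is entire, then $g$ vanishes at $-\ell+2\pi ik$ for every $k\in\mathbb Z$.*

*Proof.* We have $[g]_N(z)=D_N(-z)\big(1-R_N(-z)/(2K)\big)$. The second assertion is immediate. ∎

### 4.1. Case 1: $\alpha=\pi/2$

**Theorem 4.2.** *For every Appell sequence, $K_N(\pi/2)\to\infty$. In particular, only finitely many degrees are A-stable.*

*Proof.* Suppose that $K_N(\pi/2)\le K$ for all $N$ in an infinite set $\mathcal N$. Take $g=\sum g_nz^n$ from Lemma 4.1, and write $G_N=[g]_N$.

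*Step 1: $a$ is entire.* This is Szász's argument [16]. For $N\in\mathcal N$ with $N\ge2$, write $D_N(-z)=\prod_j(1+\gamma_jz)$, where $\operatorname{Re}\gamma_j>0$. Then $\sum\gamma_j=-a_1$ and $\sum\gamma_j^2=a_1^2-2a_2$. Hence

$$\sum|\gamma_j|^2=2\sum(\operatorname{Re}\gamma_j)^2-\sum\gamma_j^2\le a_1^2+2a_2.$$

From $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ we get

$$|D_N(z)|\le\exp\big(|a_1||z|+(a_1^2+2a_2)|z|^2/2\big).$$

Cauchy's estimates show that $a$ is entire. So $g$ is entire and, having infinitely many zeros, is not a polynomial. Proposition 2.2, applied to arbitrarily long sections, shows that all $g_n$ are positive and that $e_k=g_{2k}$ is log-concave.

*Step 2: one stable section limits the zeros of all later ones.* Fix a large $N\in\mathcal N$, and put

$$m=\lfloor N/2\rfloor,\qquad\rho=(e_{m-2}/e_m)^{1/4},\qquad x_k=e_k\rho^{2k}.$$

The ratios $e_k/e_{k+1}$ increase to infinity, so $\rho\to\infty$ as $N\to\infty$. Proposition 2.2 gives $x_{m-1}^2\ge2x_mx_{m-2}$, while $x_m=x_{m-2}$. By log-concavity,

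$$x_k\le2^{-|k-m+1|/2}x_{m-1}\qquad(k\ge0).\tag{4.1}$$

Let $L\in\mathcal N$ with $L\ge N$, and let $y_j$ be the positive zeros of $y\mapsto\operatorname{Re}G_L(iy)$. By Proposition 2.2,

$$\sum_{2k\le L}x_kw^k=g_0\prod_j(1+\rho^2w/y_j^2).$$

The probability distribution proportional to $(x_k)_{2k\le L}$ is therefore that of a sum of independent zero–one variables. Computing its variance and using (4.1), we find

$$\sum_j\frac{\rho^2y_j^2}{(\rho^2+y_j^2)^2}\le2\sum_{j\ge1}j^22^{-j/2}<100.$$

Each $y_j\in[\rho,2\rho]$ contributes at least $4/25$. Thus at most $625$ of the $y_j$ lie in this interval.

*Step 3: the zeros of $g$ force more.* All zeros $\zeta$ of $G_L$ lie in the open left half-plane, so

$$\frac d{dy}\arg G_L(iy)=\sum_\zeta\frac{|\operatorname{Re}\zeta|}{|iy-\zeta|^2}.$$

Keep $N$ fixed and take $L$ large. By Hurwitz's theorem, $G_L$ has a zero within $\ell/2$ of each point $-\ell+2\pi ik$ with $|k|\le\rho+1$. On $[\rho,2\rho]$, the derivative above is then at least

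$$c=\frac{\ell/2}{(\pi+3\ell/2)^2}.$$

Consequently $\operatorname{Re}G_L(iy)$ has at least $c\rho/\pi-1$ zeros there. This contradicts Step 2 once $N$ is large. ∎

### 4.2. Case 2: $0<\alpha<\pi/2$

For a formal series $g$ with $g_0\ne0$, write $G_L=[g]_L$. Let $\mu_L(r)=\max_{n\le L}|g_n|r^n$, and let $\nu_L(r)$ be the largest index attaining this maximum. The function $\nu_L$ is nondecreasing and vanishes for small $r$. If $\nu_L(r)\le L'\le L$, then $\nu_{L'}(r)=\nu_L(r)$. Throughout, $b=\alpha/70$.

**Lemma 4.3.** *Let $N$ be sufficiently large in terms of $\alpha$, and let $2N\le L\le N^{1+b}$. If $G_N$ and $G_L$ have no zeros in $-\Sigma_\alpha$, then*

$$\nu_L(r)\le N/2\quad\Longrightarrow\quad\nu_L(N^br)<2N.$$

*Proof.* Rescale so that $r=1$ and $\mu_L(1)=1$. Then $|g_n|\le1$ for $n\le L$, with equality for some $n\le N/2$.

Let $\lambda=\sin(\alpha/4)$ and $|\arg z|\le\alpha/2$. Every zero $\zeta$ of $G_N$ satisfies $|1-z/\zeta|\ge\lambda(1+|z/\zeta|)$. For $|z|\le1/2$, it follows that

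$$|G_N(z)|\ge\lambda^N\mu_N(|z|)\ge\lambda^N|z|^{N/2},\qquad|G_L(z)-G_N(z)|\le|z|^N.$$

Hence $|G_L/G_N-1|\le e^{-N}$ in this sector for $|z|\le\delta:=(\lambda/e)^2$.

We next propagate this estimate along the positive axis. Let $h=\log(G_L/G_N)$ in the sector, with $h(0)=0$. Each linear factor contributes less than $\pi$ to $|\operatorname{Im}h|$, so $|\operatorname{Im}h|\le2\pi L$. The function $F=\tanh(h/(8L))$ therefore satisfies $|F|\le1$, and $|F|\le e^{-N}$ for $|z|\le\delta$.

Map the sector onto the right half-plane by $w=(z/\delta)^{\pi/\alpha}$. At a point $0<w\le\sqrt N$, the segment $[-i,i]$ has harmonic measure

$$\frac2\pi\arctan\frac1w\ge\frac1{2\sqrt N}.$$

The two-constants theorem gives $|F|\le e^{-\sqrt N/2}$ at these points. Thus $|h|\le16Le^{-\sqrt N/2}\le\log2$ there. Put $T=N^{\alpha/14}$. For large $N$ we have $T^2\le\delta N^{\alpha/(2\pi)}$, and so

$$|G_L(x)|\le2|G_N(x)|\le2(N+1)x^N,\qquad1\le x\le T^2.$$

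Finally, consider $\Phi(z)=z^{-N}G_L(z)/(2L+2)$ in the annulus $1<|z|<T^2$, slit along the positive axis. On the inner circle and on the slit, $|\Phi|\le1$. On the outer circle, $|\Phi|\le T^{2L}$.

At $|z|=T$, the harmonic measure of the outer circle is at most its value in the slit disc. Mapping that domain to a half-disc by a square root bounds this value by $\frac4\pi\arctan T^{-1/2}\le2T^{-1/2}$. Since $L\le NT^{1/2}/8$ for large $N$,

$$\log|\Phi(z)|\le4LT^{-1/2}\log T\le\tfrac N2\log T,\qquad|z|=T.$$

Cauchy's estimates give $|g_n|T^n\le(2L+2)T^{3N/2}$. As $N^b=T^{1/5}$, every $n$ with $2N\le n\le L$ satisfies

$$|g_n|N^{bn}\le(2L+2)T^{-N/10}<1\le\mu_L(N^b).$$

This proves the lemma. ∎

The following is a version of the Carlson–Rosenbloom theorem for sparse sets of sections, with a weaker conclusion that suffices here.

**Lemma 4.4.** *Let $\eta=b/10$. Suppose that, for all large $X$, the interval $[X,X^{1+\eta}]$ contains a degree $N$ for which $G_N$ has no zeros in $-\Sigma_\alpha$. Then $g$ is entire of order at most $1/2$.*

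*Proof.* Choose such degrees with $N_1$ large and

$$4N_k\le N_{k+1}\le N_k^{1+2\eta}.$$

Since $(1+2\eta)^2\le1+b$, Lemma 4.3 applies to $N=N_k$ and $L=N_{k+2}$. Choose $r_1$ with $\nu_{N_2}(r_1)=0$, and set $r_{k+1}=N_k^br_k$. We claim that

$$\nu_{N_{k+1}}(r_k)\le N_k/2.\tag{4.2}$$

Assume this for $k$, and let $L=N_{k+2}$. Suppose that $\nu_L(r)\le N_k/2$ and $r'=N_k^br\le r_k$. Lemma 4.3 gives $\nu_L(r')<2N_k\le N_{k+1}$. Hence

$$\nu_L(r')=\nu_{N_{k+1}}(r')\le N_k/2.$$

Starting from $r=N_k^{-jb}r_k$ with $j$ large, we reach $\nu_L(r_k)\le N_k/2$. One more application of Lemma 4.3 yields $\nu_L(r_{k+1})<2N_k\le N_{k+1}/2$. This proves (4.2).

Because $\log N_{k-j}\ge(1+2\eta)^{-j}\log N_k$,

$$\liminf_{k\to\infty}\frac{\log r_{k+1}}{\log N_k}\ge\frac{b(1+2\eta)}{2\eta}>5.$$

Together with $N_{k+2}\le N_k^{1+b}$ and $b<1/4$, this gives $r_k\ge N_{k+1}^4$ for large $k$. For $N_k<n\le N_{k+1}$, (4.2) supplies an index $j<n/2$ with

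$$|g_n|\le|g_j|r_k^{j-n}\le|g_j|n^{-2n}.$$

By induction the coefficients are bounded, and then $|g_n|\le Cn^{-2n}$. ∎

**Theorem 4.5.** *For every Appell sequence, every $0<\alpha<\pi/2$ and every $K\ge1$, there are arbitrarily large $X$ such that*

$$K_N(\alpha)>K\qquad\text{for all }N\in[X,X^{1+\alpha/700}].$$

*In particular, $K_N(\alpha)$ is unbounded along every increasing sequence of degrees with bounded consecutive ratios, such as the even numbers.*

*Proof.* Otherwise Lemma 4.4 applies to both series in Lemma 4.1. Then $a$ is entire, and $g$ is a nonzero entire function of order at most $1/2$. But $g$ vanishes at all the points $-\ell+2\pi ik$, so Jensen's formula forces its order to be at least $1$. ∎

We finish by showing that the conclusion of Theorem 4.2 fails in every proper sector, and that gaps of power size suffice there.

**Lemma 4.6.** *For $0<\alpha<\pi/2$ there is $C$ with the following property. For every $n\ge2$, some nonconstant real polynomial $W=1+O(z^{n+1})$ of degree at most $n^C$ has no zeros in $\Sigma_\alpha$.*

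*Proof.* Choose $1<\tau<2$ with $\tau\pi/2<\pi-\alpha$, and let

$$Z=\{w^\tau:|w-1|\le1\}.$$

This continuum contains $[0,2]$, so $\operatorname{cap}Z\ge1/2$. Let $p$ be a real polynomial with $\deg p\le n$, $p(0)=0$ and $\max_Z|p|=1$. Put $m=-\min_Z\operatorname{Re}p\ge0$. We show that

$$m\ge n^{-C_1},\qquad C_1=C_1(\tau).\tag{4.3}$$

We may assume that $m\le1/4$. Set $\Psi(w)=p(w^\tau)$. Proposition 2.4 gives $|\Psi'|\le11n^2$ in the disc, and $|\Psi(w)|\le3n^2w^\tau$ on $[0,1]$. With $d=1/(22n^2)$, some $w_0$ in $|w_0-1|\le1-d$ therefore has $|\Psi(w_0)|\ge1/2$.

The function $\Psi+m$ has nonnegative real part and is real at $1$. Its Herglotz representation gives

$$\tfrac14\le|\Psi(w_0)+m|\le\tfrac2d(\Psi(1)+m).$$

Harnack's inequality now yields $\Psi(w)+m\ge wd/16$ for $0<w\le1$. Thus

$$m\ge\frac w{352n^2}-3n^2w^\tau.$$

The choice $w^{\tau-1}=1/(2112n^4)$ proves (4.3).

Let $X=Z\setminus\{0\}$, and let $V$ be spanned by the functions $\operatorname{Re}\gamma^j$, $1\le j\le n$, on $X$. By (4.3), each nonzero $v\in V$ satisfies $\inf v<0$ and $\sup v\le n^{C_1}|\inf v|$. By separation, the origin lies in the convex hull of the vectors $(\operatorname{Re}\gamma^j)_{j=1}^n$, $\gamma\in X$. Hence a finitely supported probability measure annihilates $V$.

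Proposition 2.5 provides points $\gamma_1,\dots,\gamma_k\in X$, with $1\le k\le n^{C_1+2}$, such that $\sum_l\operatorname{Re}\gamma_l^j=0$ for $1\le j\le n$. Then

$$W(z)=\prod_l(1-\gamma_lz)(1-\bar\gamma_lz)$$

satisfies $\log W=O(z^{n+1})$. All its zeros have $|\arg z|\le\tau\pi/2<\pi-\alpha$. ∎

**Theorem 4.7.** *For every $0<\alpha<\pi/2$, there are an Appell sequence, a constant $C$ and even degrees $N_1<N_2<\cdots$ such that*

$$N_{k+1}\le N_k^C,\qquad K_{N_k}(\alpha)=1.$$

*Moreover, $R_{N_k}$ is the diagonal Padé approximant of degree $N_k/2$.*

*Proof.* Start with $N_1=2$ and $D_2=1-z/2$. Suppose that $D_n$ has been chosen, where $n=N_k$. Take $W$ from Lemma 4.6, of degree $L>n$, and put

$$q(z)=\big[D_n(z)/\Pi_L(-z)\big]_n-1,\qquad W_\lambda(z)=W(\lambda z)+q(z).$$

On $\Sigma_\alpha$ we have $|W(\lambda z)|\ge c(1+\lambda|z|)^L$ for some $c>0$. Since $q(0)=0$ and $\deg q<L$, we also have

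$$|q(z)|\le C'\lambda^{-1}(1+\lambda|z|)^L\qquad(\lambda\ge1).$$

For large $\lambda$, therefore, $W_\lambda$ has no zeros in $\Sigma_\alpha$.

Set $N_{k+1}=2L$ and $D_{2L}(z)=W_\lambda(z)\Pi_L(-z)$. This polynomial agrees with $D_n$ through degree $n$, so it extends the series already constructed. The Padé property gives

$$[D_{2L}(z)e^z]_{2L}=W_\lambda(z)\Pi_L(z).$$

Hence $R_{2L}=\Pi_L(z)/\Pi_L(-z)$, and Proposition 2.3 completes the induction. ∎

## 5. Examples

The examples are analytic; no floating-point experiments are reported.

**Example 1. (Heat equation)** Consider $u_t=\Delta u$ on the unit square, with zero boundary values and exact treatment of space. The initial value $u_0=\sin\pi x\sin\pi y$ corresponds to $z=-2\pi^2$.

For the Bernoulli basis, $B_n(1)=B_n(0)$ unless $n=1$. Hence $R_N(z)=1+z/D_N(z)$. Since $a_{2k}=(-1)^{k+1}2\zeta(2k)(2\pi)^{-2k}$, along even $N$ we have

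$$\frac{D_N(z)}{a_Nz^N}\longrightarrow\frac1{1+4\pi^2/z^2},\qquad|z|>2\pi.$$

Thus $u_N(1)\to u_0$, whereas $u(1)=e^{-2\pi^2}u_0$.

For the basis (3.4) with $\varepsilon=1/3$, the error is at most $C(2\pi^2/\sqrt N)^{N+1}$. More generally, expansion in eigenfunctions, (3.7) and dominated convergence give $\max_t\|u_N-u\|_{L^2}\to0$ for every $u_0\in L^2$.

**Example 2. (Wave and telegraph equations)** For $u''+Qu=0$ with $Q$ symmetric positive definite, the same basis satisfies Corollary 3.5(ii). For fixed damping $\beta>0$, a smaller $\varepsilon$ suffices.

No single Appell sequence gives bounds uniform in the damping. For scalar $Q=q$, the eigenvalues of (3.10) are the roots of $z^2+\beta z+q$. As $\beta\ge0$ and $q>0$ vary, these roots fill the closed left half-plane apart from $0$. By Theorem 4.2, uniform solvability and a uniform energy bound for $(Q^{1/2}u_N,v_N)$ cannot hold along any infinite set of degrees.

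## 6. Conclusions

The failure of the Bernoulli matrix method on general data can be removed for self-adjoint heat, wave and fixed-damping telegraph problems by changing only the first row of its integration matrix. Stability on larger regions is obstructed by the matrix pattern itself. Only finitely many degrees can be A-stable, and stability on a sector requires gaps of power size between degrees.

The constants have not been optimized, and Theorem 3.6 shows that a cancellation-free basis needs degree of order $Y^2$ to resolve frequencies up to $Y$. We therefore make no claim that (3.4) competes with methods whose basis depends on $N$. Three questions remain open: the best gap exponent, stability on the parabolic regions associated with advection–diffusion, and the behavior of the preconditioners of [1] for the new basis.
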